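# Exact worst-case synchronization thresholds for Top-$p$ sparse correction in delayed anchor–replica networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** This work determines the worst-case performance of the Top-$p$ rule, which corrects only the $p$ largest of $N$ replica-to-anchor errors at each event. The usual criteria reduce the rule to a one-step contraction of the total squared error. Here the sorted error vector is followed instead. We consider all networks with a given one-sided Lipschitz constant, row-stochastic switching weights, bounded time-varying delays, and bounded inter-event times. For this class we obtain a closed-form necessary and sufficient synchronization condition and the exact ultimate error. For long delays, both remain exact on every fixed row-stochastic graph. They depend on $N$ and $p$ only through a Hecke–Mahler series in $p/N$. For partial corrections and a positive Lipschitz constant, the delay-independent critical interval jumps at every rational ratio. When the delay bound is unrestricted, no other selection rule on the same periodic schedule improves the threshold or the ultimate error. If $p$ divides $N$, neither does any trigger with the same event rate. For $p\mid N$ and nonnegative drift, we also compute the exact $L^2$ gain of the rule. Under a norm bound on the error dynamics, this enlarges the Carnevale–Teel–Nešić transmission interval for the try-once-discard protocol by a factor that exceeds $2.26$ for every $N\ge2$ and tends to $\pi$.

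**Keywords:** Top-$p$ correction; pinning impulsive synchronization; time-varying delay; exact threshold; Hecke–Mahler series; try-once-discard protocol

**Mathematics Subject Classification:** 34D06, 34K45, 93C57, 93D25

## 1. Introduction

Replicated solvers that exchange delayed states drift apart and must be corrected. Wu, Sun, Wang, and Zhong [14] studied this problem for solvers tracking a moving Karush–Kuhn–Tucker (KKT) path. At events at most $\Delta$ apart, they pull the $p$ worst of $N$ replicas toward an anchor. If a correction multiplies an error by $\rho\in[0,1)$, their coverage lemma contracts the total squared error by

$$
q=1-\frac pN(1-\rho^2). \tag{1.1}
$$

They report that the resulting criterion is conservative. It also deteriorates as $N$ grows with $p/N$ fixed. This raises the question answered here: what does a coverage ratio $p/N$ really guarantee, and could another rule guarantee more?

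Correction of the largest errors is well established in pinning impulsive control. It was used for stochastic networks by Lu et al. [10] and for delayed reaction–diffusion networks in [9, 15]. These works give sufficient conditions based on one-step contraction. A recent event-triggered scheme with actuation delays [1] fixes the pinned nodes and likewise gives sufficient conditions.

For $p=1$ and $\rho=0$, the rule is the try-once-discard protocol of networked control. Walsh, Ye, and Bushnell [13] bounded its errors by following successive resets under a uniform growth bound. Their argument is the closest precursor of our rank comparison. The small-gain analyses of Nešić and Teel [12] and of Carnevale, Teel, and Nešić [2] use the factor $\sqrt q=\sqrt{1-1/N}$. Plant-specific matrix inequalities are developed in [8]. For a single sampled channel, Mirkin [11] identified the sharp constant $2/\pi$.

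Evenly spread, or Sturmian, schedules are known to be extremal in queueing [6] and in sensor scheduling [3]. Hecke–Mahler series arise in the related dynamics of contracted rotations [7]. These works do not address synchronization under uncertain coupling. To our knowledge, the exact synchronization threshold of the Top-$p$ rule has not been determined.

The factor (1.1) is attained only when all errors are equal, and a sparse correction destroys that equality. We therefore identify the error profile that can persist. Let $L$ be the one-sided Lipschitz constant, let $\alpha$ be the coupling gain, and put $a=L-\alpha$. The main contributions are as follows.

(i) For row-stochastic switching networks, we obtain the exact threshold and ultimate error for every delay bound. If that bound is at least $\Delta$, the condition reads

$$
\alpha\,\frac{e^{a\Delta}-1}{a}\sum_{k\ge0}e^{ak\Delta}\rho^{\lfloor kp/N\rfloor}<1, \tag{1.2}
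$$

where the fraction means $\Delta$ if $a=0$. If the bound is at least $N\Delta$, then (1.2) is exact on each fixed row-stochastic graph.

(ii) For $L>0$ and $0<\rho<1$, the critical interval in (1.2) jumps at every rational coverage ratio.

(iii) If the left side of (1.2) exceeds one, sufficiently long delays and switching weights defeat every selection rule acting with period $\Delta$. For $p\mid N$, they also defeat every trigger with the same event rate.

(iv) For $p\mid N$ and $a\ge0$, we compute the exact $L^2$ gain. For $p<N$, this locates the threshold of balanced networks with constant delays within a factor $N/(N-p)$. It also improves the transmission interval of [2] for norm-bounded error dynamics.

Throughout, exactness refers to the worst case over all fields with the given constant $L$.

## 2. Anchor–replica model and rank comparison

This section specifies the class of networks and reduces its errors to scalar inequalities.

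### 2.1. Delayed replicas and Top-$p$ correction

Fix $1\le p\le N$, $\alpha>0$, $L\in\mathbb R$, $\Delta>0$, $\bar\tau\ge0$, $d\ge0$, and $\rho\in[0,1)$. Between events, the anchor $z_0$ and the replicas $z_1,\dots,z_N$ satisfy

$$
\begin{aligned}
\dot z_0&=\mathcal F(z_0,t)+\omega_0(t),\\
\dot z_i&=\mathcal F(z_i,t)+\alpha\sum_{j=1}^Na_{ij}(t)\big[z_j(t-\tau_{ij}(t))-z_i(t)\big]+\omega_i(t).
\end{aligned} \tag{2.1}
$$

Put $r_i=z_i-z_0$. At the event $t_k$, let $\mathcal P_k$ index $p$ largest values of $\|r_i(t_k)\|$, with any resolution of ties. Then

$$
r_i(t_k^+)=(1-\beta_i^k)\,r_i(t_k),\qquad i\in\mathcal P_k, \tag{2.2}
$$

and all other states are unchanged. Time is measured from the first correction. Solutions are left-continuous for $t>0$, are absolutely continuous between events, and have bounded Borel histories on $[-\bar\tau,0]$.

**Assumption 2.1** (Admissible networks).

(a) On a domain containing the trajectories, $\langle z-z',\mathcal F(z,t)-\mathcal F(z',t)\rangle\le L\|z-z'\|^2$.

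(b) The weights and delays are measurable, with $a_{ij}\ge0$, $\sum_ja_{ij}=1$, and $0\le\tau_{ij}\le\bar\tau$. Diagonal weights are allowed.

(c) The events satisfy $t_0=0$, $0<t_{k+1}-t_k\le\Delta$, and $t_k\to\infty$. The gains satisfy $|1-\beta_i^k|\le\rho$.

(d) The mismatch

$$
\xi_i=\omega_i-\omega_0+\alpha\sum_ja_{ij}\big[z_0(t-\tau_{ij})-z_0(t)\big]
$$

satisfies $\|\xi_i\|\le d$.

A class of networks *synchronizes* if $r_i(t)\to0$ for every $i$ and every solution with $d=0$.

In [14], $\mathcal F$ is the residual-cancellation field of a smoothed KKT system. Suppose that the inverse KKT Jacobian is bounded by $M_J$, the anchor speed, including its history, by $\nu_0$, and the replica and anchor residual disturbances by $\bar d$ and $\bar d_0$. Then (d) holds with

$$
d=\alpha\bar\tau\nu_0+M_J(\bar d+\bar d_0). \tag{2.3}
$$

### 2.2. Scalar errors and their ranks

Set $y_i=\|r_i\|$ and $a=L-\alpha$. Subtracting the equations in (2.1) and taking the inner product with $r_i/y_i$ gives

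$$
\dot y_i\le ay_i+\alpha\sum_ja_{ij}(t)\,y_j(t-\tau_{ij}(t))+d \tag{2.4}
$$

almost everywhere on $\{y_i>0\}$. The inequality also holds almost everywhere on $\{y_i=0\}$, because $\dot y_i=0$ almost everywhere on that set.

Lower bounds will use the *test system*. It has scalar states, $z_0\equiv0$, $\mathcal F(z,t)=Lz$, $\omega_i=d$ for $i\ge1$, and $\beta_i^k=1-\rho$. Its nonnegative solutions satisfy (2.4) with equality.

Write $y_{(1)}\ge\dots\ge y_{(N)}$ for the sorted entries of $y$. We write $y\preceq x$ if $y_{(j)}\le x_{(j)}$ for all $j$. Equivalently, $y\le x$ after a relabeling. Define

$$
\mathcal Sx=(x_{p+1},\dots,x_N,\rho x_1,\dots,\rho x_p).
$$

**Lemma 2.1** (Rank comparison). *Let $x_1\ge\dots\ge x_N\ge0$, and let $y^+$ result from $y\ge0$ by a Top-$p$ correction.*

*(i) If $y\preceq x$, then $y^+\preceq\mathcal Sx$.*

*(ii) If $y\succeq x$ and the selected entries are multiplied by exactly $\rho$, then $y^+\succeq\mathcal Sx$. For $\rho=0$, this holds for any selection of at most $p$ entries.*

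*Proof.* Sort $y$ with the selected entries first. Multiplying the first $p$ inequalities between $y_{(j)}$ and $x_j$ by $\rho$ proves (i) and the first part of (ii). If any $p$ or fewer entries are set to zero, then $y^+_{(j)}\ge y_{(j+p)}\ge x_{j+p}$ for $j\le N-p$. This proves the last part. $\square$

## 3. Exact synchronization threshold

This section constructs a stationary profile of sorted errors. The same profile provides both the upper bound and an extremal solution.

### 3.1. Stationary rank profile

Put $\theta=p/N$, $\kappa=e^{a\Delta}$, $\sigma=\min\{\bar\tau,\Delta\}$, and $\phi_c(s)=\int_0^se^{cv}\,dv$. With $0^0=1$, define the Hecke–Mahler series

$$
H=\sum_{k\ge0}\kappa^k\rho^{\lfloor k\theta\rfloor}\in[1,\infty].
$$

Grouping its terms in blocks of length $N$ gives

$$
\frac1H=\frac{\max\{1-\kappa^N\rho^p,\,0\}}{\sum_{k=0}^{N-1}\kappa^k\rho^{\lfloor k\theta\rfloor}}. \tag{3.1}
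$$

Define also

$$
\begin{aligned}
\Theta&=e^{\alpha(\Delta-\sigma)}\Big(1-\frac1H\Big)+\alpha e^{L(\Delta-\sigma)}\phi_a(\sigma),\\
D&=e^{L(\Delta-\sigma)}\phi_a(\sigma)+\phi_L(\Delta-\sigma).
\end{aligned} \tag{3.2}
$$

Note that $D>0$, and that $H=\infty$ implies $\Theta>1$.

For $H<\infty$, let

$$
h_j=\frac1H\sum_{k\ge0}\kappa^k\rho^{\lfloor(kp+j-1)/N\rfloor},\qquad j\ge1.
$$

This sequence is nonincreasing, with $h_1=1$ and $h_{j+N}=\rho h_j$. Separating the term $k=0$ gives

$$
h_j=\frac1H+\kappa h_{j+p},\qquad 1\le j\le N. \tag{3.3}
$$

Thus $h=(h_1,\dots,h_N)$ has all entries at least $1/H$, and $(\mathcal Sh)_j=h_{j+p}$.

**Lemma 3.1** (Stationary profile). *Let $H<\infty$, and let $M,d\ge0$ satisfy $M=\Theta M+Dd$. Define $Y$ on $[0,\Delta]$ by $Y(0)=M\mathcal Sh$ and*

$$
\dot Y_j=aY_j+\alpha\mu(s)+d,\qquad
\mu(s)=\begin{cases}M,&s\le\sigma,\\ Y_1(s),&s>\sigma.\end{cases} \tag{3.4}
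$$

*Then $Y_1\ge\dots\ge Y_N\ge0$, every $Y_j$ is nondecreasing, and $Y(\Delta)=Mh$.*

*Proof.* Nonnegativity follows from (3.4), first for $Y_1$ and then for all $j$. By (3.3), $Y_1(0)=M\kappa^{-1}(1-1/H)$. Integration over the two subintervals gives

$$
Y_1(\Delta)=e^{L(\Delta-\sigma)}\big[e^{a\sigma}Y_1(0)+(\alpha M+d)\phi_a(\sigma)\big]+d\,\phi_L(\Delta-\sigma)=\Theta M+Dd=M.
$$

All components have the same input, so

$$
Y_i(s)-Y_j(s)=e^{as}M(h_{i+p}-h_{j+p}).
$$

This proves the ordering. Together with (3.3), it also gives $Y_j(\Delta)=Mh_j$.

Monotonicity is immediate if $a\ge0$. Let $a<0$, and put $Z=Y_1-M$ and $c=LM+d$. Then $\dot Z=aZ+c$ before $\sigma$, $\dot Z=LZ+c$ after $\sigma$, and $Z(\Delta)=0$. Solving backward shows that $Z(s)$ is a positive multiple of $-c$ for $s<\Delta$. Since $Z(0)=M(h_{1+p}-1)\le0$, we have $c\ge0$ and $Z\le0$.

Hence $\dot Z=aZ+c\ge0$ before $\sigma$, and $\dot Z=ce^{-L(\Delta-s)}\ge0$ after $\sigma$. Finally, $\dot Y_j=\dot Y_1-a(Y_1-Y_j)\ge0$. $\square$

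### 3.2. Threshold and ultimate error

**Theorem 3.1** (Exact threshold). *The class defined by Assumption 2.1 synchronizes if and only if $\Theta<1$. More precisely:*

*(i) Let $\Theta<1$. Put $\Gamma=D/(1-\Theta)$, and let $\lambda>0$ solve $\lambda+\alpha(e^{\lambda\bar\tau}-1)=1/\Gamma$. Every solution satisfies*

$$
\max_i\|r_i(t)\|\le HBe^{-\lambda t}+\Gamma d,\qquad B=\sup_{-\bar\tau\le s\le0}\max_i\|r_i(s)\|. \tag{3.5}
$$

*Some admissible network has a periodic solution with peak error exactly $\Gamma d$.*

*(ii) If $\Theta\ge1$, some admissible network with $d=0$ has periodic solutions of every positive amplitude.*

*Proof.* We first prove (3.5). Let $Y$ and $\mu$ be given by Lemma 3.1 with peak $\Gamma$ and disturbance $1$. Then $0\le Y_j\le Y_1\le\mu\le\Gamma$. Set

$$
\psi(t)=d+\frac{HB}{\Gamma}e^{-\lambda t}.
$$

We show by induction on $k$ that

$$
y(t_k)\preceq\Gamma\psi(t_k)h,\qquad \max_iy_i(v)\le\Gamma\psi(v)\quad(-\bar\tau\le v\le t_k). \tag{3.6}
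$$

For $k=0$, this follows from $h_j\ge1/H$ and $H\ge1$.

Assume (3.6). For $t=t_k+s\in(t_k,t_{k+1}]$, put $W_j(t)=\psi(t)Y_j(s)$. By Lemma 2.1, the replicas can be labeled so that $y(t_k^+)\le W(t_k^+)$. The choice of $\lambda$ gives

$$
\dot W_j-aW_j-\alpha\psi(t-\bar\tau)\mu(s)-d
=\frac{HB}{\Gamma}e^{-\lambda t}\big[1-\lambda Y_j-\alpha(e^{\lambda\bar\tau}-1)\mu\big]\ge0. \tag{3.7}
$$

Let $\varepsilon(t)$ be the supremum of the positive parts of all $y_j-W_j$ over $(t_k,t]$. We claim that

$$
y_j(v)\le\psi(t-\bar\tau)\mu(s)+\varepsilon(t),\qquad t-\bar\tau\le v\le t.
$$

If $v\le t_k$, then $s\le\sigma$ and $\mu(s)=\Gamma$, so the claim follows from (3.6). If $v>t_k$, it follows from $Y_j(v-t_k)\le Y_1(s)\le\mu(s)$. Both cases use that $\psi$ is nonincreasing.

By (2.4) and (3.7),

$$
(y_j-W_j)'\le a(y_j-W_j)+\alpha\varepsilon(t).
$$

Consequently $\varepsilon(t)\le\alpha e^{|a|\Delta}\int_{t_k}^t\varepsilon$, and Gronwall's inequality yields $\varepsilon=0$. Thus

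$$
y_j(t)\le\psi(t)Y_j(s)\le\psi(t)Y_j(\Delta)=\Gamma\psi(t)h_j
$$

on $(t_k,t_{k+1}]$. This completes the induction and proves (3.5).

We next construct the extremal solution. Take any profile $Y$ from Lemma 3.1 and put $t_k=k\Delta$. For $k\in\mathbb Z$ and $0<s\le\Delta$, define

$$
r_i(t_k+s)=Y_j(s),\qquad j\equiv i-(k+1)p\pmod N,\quad 1\le j\le N. \tag{3.8}
$$

Since $Y(\Delta)=Mh$ is sorted and $Y(0)=M\mathcal Sh$, the jumps of (3.8) are Top-$p$ corrections with factor $\rho$.

For $s\le\sigma$, let every replica read, with weight one and delay $s$, a replica that was largest at $t_k$. For $s>\sigma$, let it read a currently largest replica without delay. The value read is $\mu(s)$, so (3.8) is a periodic solution of the test system with peak $M$. Taking $M=\Gamma d$ completes (i).

For (ii), observe from (3.1) and (3.2) that $\Theta$ is continuous in $L$ and tends to zero as $L\to-\infty$. If $\Theta\ge1$, some $L'\le L$ therefore gives $\Theta=1$, and $H$ is finite at $L'$. The test system with constant $L'$ is admissible. Lemma 3.1 and (3.8) now apply with $d=0$ and any $M>0$. $\square$

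For long delays, neither switching nor diagonal weights are needed. Define

$$
\Gamma_0=\phi_a(\Delta)H=\int_0^\infty e^{as}\rho^{\lfloor\theta\lfloor s/\Delta\rfloor\rfloor}\,ds. \tag{3.9}
$$

**Corollary 3.1** (Every fixed graph). *If $\bar\tau\ge\Delta$, then $\Theta<1$ is equivalent to $\alpha\Gamma_0<1$, and in that case $\Gamma=\Gamma_0/(1-\alpha\Gamma_0)$. If $\bar\tau\ge N\Delta$, all of Theorem 3.1 holds with the weights restricted to any one constant row-stochastic matrix.*

*Proof.* The first statement follows by putting $\sigma=\Delta$ in (3.2).

For the second, let $g=\gcd(p,N)$. Since $g$ divides $kp$ and $N$, we have $\lfloor(kp+j-1)/N\rfloor=\lfloor kp/N\rfloor$ for $1\le j\le g$. Hence $h_1=\dots=h_g=1$.

In (3.8), the rank of a replica runs through a full residue class modulo $g$ in $N/g$ events. Every replica therefore attains the value $M$ at least once in any $N$ consecutive events. Let $t-\tau_{ij}(t)$ be the latest event at which replica $j$ did so. Every delayed value is then $M$, so the input in (3.4) is produced by any row-stochastic matrix. $\square$

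Thus no criterion that uses only $L$ and covers all bounded measurable delays can improve (1.2), even with full knowledge of the graph.

**Remark 3.1** (Moving KKT paths). Suppose that $\Theta<1$ and that the anchor is ultimately within $E_0$ of a KKT path $z^*$. Then (2.3) and (3.5) give

$$
\limsup_{t\to\infty}\max_i\|z_i(t)-z^*(t)\|\le E_0+\Gamma\big[\alpha\bar\tau\nu_0+M_J(\bar d+\bar d_0)\big].
$$

For fixed $p/N$, this bound is independent of $N$. The corresponding term in [14, Theorem 5.2] contains a factor $\sqrt N$.

The trigger in [14] cannot fire before its timeout while $\sum_i\|r_i\|^2$ is below an offset $\varrho_d$. If $\varrho_d>0$, the solutions in Theorem 3.1(ii) with $NM^2<\varrho_d$ produce only timeouts. The threshold is therefore also exact under that trigger.

### 3.3. Dependence on the coverage ratio

Formula (3.9) makes sense for every real $\theta\in(0,1]$.

**Proposition 3.1** (Jumps at rational ratios). *Let $L>0$ and $0<\rho<1$. The equation $\alpha\Gamma_0=1$ has a unique solution $\Delta^*(\theta)$, and $\alpha\Gamma_0<1$ exactly when $\Delta<\Delta^*(\theta)$. The function $\Delta^*$ is strictly increasing, is continuous at every irrational $\theta$, and has a jump from the left at every rational $\theta$.*

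*Proof.* Insert $\rho^k=(1-\rho)\sum_{n>k}\rho^{n-1}$ into (3.9). The inequality $\lfloor\theta\lfloor s/\Delta\rfloor\rfloor<n$ is equivalent to $s<\Delta\lceil n/\theta\rceil$. Hence

$$
\Gamma_0(\theta,\Delta)=(1-\rho)\sum_{n\ge1}\rho^{n-1}\phi_a\big(\Delta\lceil n/\theta\rceil\big). \tag{3.10}
$$

The series converges locally uniformly where $\rho e^{a\Delta/\theta}<1$ and diverges elsewhere. In that region it is continuous and strictly increasing in $\Delta$, and it vanishes as $\Delta\downarrow0$. By monotone convergence, its supremum there is infinite if $a\ge0$ and equals $1/|a|>1/\alpha$ if $a<0$. This gives the unique root.

Where finite, the sum is strictly decreasing in $\theta$. It is continuous at irrational $\theta$ because every term is. The monotonicity and continuity of $\Delta^*$ follow.

At rational $\theta$, some $n/\theta$ is an integer, so $\Gamma_0(\theta^-,\Delta)>\Gamma_0(\theta,\Delta)$. The left limit is continuous in $\Delta$, so it exceeds $1/\alpha$ at some $\Delta'<\Delta^*(\theta)$. Thus $\Delta^*(\theta')<\Delta'$ for all $\theta'<\theta$. $\square$

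## 4. Optimality among selection and triggering rules

This section shows that the delay-independent threshold is a limit of the correction budget itself. The combinatorial step is a variant of the cycle lemma [4]. Let $n_i[s,t)$ count the corrections of replica $i$ in $[s,t)$.

**Lemma 4.1** (A persistently underserved replica). *Let $\mathbb T$ be $\mathbb R$ or $\Delta\mathbb Z$. Fix $C_0\ge0$, $\delta>0$, and a positive multiple $K$ of $\Delta$. Every sufficiently large multiple $R$ of $\Delta$ has the following property. If $[0,R)$ contains at most $R/\Delta+C_0$ events, each correcting at most $p$ replicas, then some $i$ and some $t\in\mathbb T\cap[K,R]$ satisfy*

$$
n_i[t-s,t)\le\theta s/\Delta+\delta\qquad\text{for all }s\in\mathbb T\cap[0,K]. \tag{4.1}
$$

*Proof.* Choose $i$ with $n_i[0,R)\le\theta(R/\Delta+C_0)$, and put $S(t)=\theta t/\Delta-n_i[0,t)$. Then $S(R)\ge-C_0$ and $S(t)\le t/\Delta$.

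Suppose that (4.1) fails at every $t\in\mathbb T\cap[K,R]$. From each such point we can step backward within $\mathbb T$ by at most $K$ and increase $S$ by more than $\delta$. Start at $R$. Since $S$ is bounded above, the steps reach $[0,K)$, and this takes at least $R/K-1$ steps. Hence

$$
K/\Delta\ge-C_0+\delta(R/K-1),
$$

which is false for large $R$. $\square$

**Theorem 4.1** (Optimality of periodic Top-$p$ correction). *Consider all causal policies that correct at most $p$ replicas per event, each by the factor $\rho$, and satisfy one of the following conditions:*

*(a) the events occur at the times $k\Delta$;*

*(b) $p$ divides $N$, and every interval of length $t$ contains at most $t/\Delta+C_0$ events, for a fixed $C_0$.*

*If $\alpha\Gamma_0>1$, there is a finite $\bar\tau$ for which every such policy has an unbounded solution with $d=0$. If $\alpha\Gamma_0<1$ and $c<\Gamma_0/(1-\alpha\Gamma_0)$, there is a finite $\bar\tau$ for which every such policy has a solution with*

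$$
\limsup_{t\to\infty}\max_i\|r_i(t)\|\ge cd.
$$

*Both solutions belong to the test system, with weights and delays satisfying Assumption 2.1(b).*

*Proof.* Fix $0<g<\Gamma_0$. Suppose that the errors are nonnegative and obey $\dot r_i=ar_i+u$ between events in a window of length $R$, with a common constant $u\ge0$. For the pair $(i,t)$ of Lemma 4.1, variation of constants gives

$$
r_i(t)\ge u\int_0^Ke^{as}\rho^{\,n_i[t-s,t)}\,ds. \tag{4.2}
$$

In case (a), take $\mathbb T=\Delta\mathbb Z$ and $\delta<1/N$. Counts are integers and $\theta\lfloor s/\Delta\rfloor$ is a multiple of $1/N$, so (4.1) gives

$$
n_i[t-s,t)\le\lfloor\theta\lfloor s/\Delta\rfloor\rfloor,\qquad 0\le s\le K.
$$

In case (b), take $\mathbb T=\mathbb R$. Then $n_i[t-s,t)\le\lfloor\theta s/\Delta+\delta\rfloor$. As $\delta\downarrow0$, this bound decreases to $\lfloor\theta s/\Delta\rfloor$. The latter equals $\lfloor\theta\lfloor s/\Delta\rfloor\rfloor$ because $1/\theta$ is an integer.

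By (3.9) and monotone convergence, we can in either case choose $K$ and $\delta$, and then $R$, so that (4.2) gives $r_i(t)\ge gu$. These choices do not depend on the policy.

Set $\bar\tau=2R$, take the constant history $1$, and put $M_0=1$. During $(nR,(n+1)R]$, let every replica read the past value $M_n$. Then $u=\alpha M_n+d$. Let $M_{n+1}$ be the value $r_i(t)$ supplied by Lemma 4.1 in this window. It is known when the window ends, and reading it throughout the next window requires delays of at most $2R$. We obtain

$$
M_{n+1}\ge g(\alpha M_n+d).
$$

If $\alpha\Gamma_0>1$, choose $g>1/\alpha$, so that $M_n$ grows exponentially. If $\alpha\Gamma_0<1$, then $\liminf M_n\ge gd/(1-\alpha g)$, and it suffices to choose $g$ close to $\Gamma_0$. $\square$

## 5. Exact energy gain and balanced networks

This section treats inputs that are bounded in total energy rather than separately at each replica. Consider nonnegative functions satisfying

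$$
\dot y_i\le ay_i+u_i \tag{5.1}
$$

between Top-$p$ corrections that obey Assumption 2.1(c), where $u$ is locally square integrable. For $b>0$ and $a>-b$, define

$$
P(w)=bw^2+2aw+b,\qquad
\mathcal T(a,b,\rho)=\int_\rho^{1/\rho}\frac{dw}{P(w)}=2\int_\rho^1\frac{dw}{P(w)}. \tag{5.2}
$$

Here $P>0$ on $[0,\infty)$, and $1/0=\infty$. The second equality follows from the substitution $w\mapsto1/w$.

### 5.1. Rank-weighted energy

The Riccati equation $w'=P(w)$ was used in [2] to weight the whole error vector by a single clock. We give each rank its own clock. The jump estimate is related to the minimum-of-quadratics method for switched systems [5].

**Lemma 5.1** (Rank-weighted dissipation). *Let $m=\lceil N/p\rceil$ and $m\Delta<\mathcal T(a,b,\rho)$. There is $\eta\in(0,1)$ such that every solution of (5.1) has an energy $E(t)$ that does not increase at events and satisfies*

$$
\eta\|y\|^2\le E\le\eta^{-1}\|y\|^2,\qquad \dot E\le-b\|y\|^2+b^{-1}\|u\|^2. \tag{5.3}
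$$

*Proof.* Add $mp-N$ identically zero components, so that there are $mp$ in all. Choose $\eta\in(\rho,1)$ with $\mathcal T(a,b,\eta)=m\Delta$. The solution of $w'=P(w)$ with $w(0)=\eta$ is increasing, and $w(m\Delta)=1/\eta$.

At $t_k$, sort the components in decreasing order and divide them into blocks $B_1^k,\dots,B_m^k$ of size $p$, with $B_1^k=\mathcal P_k$. Put $l_i=m$ on $B_1^k$ and $l_i=l-1$ on $B_l^k$ for $l\ge2$. On $(t_k,t_{k+1}]$, define

$$
E(t)=\sum_iw\big(l_i\Delta-(t-t_k)\big)\,y_i(t)^2.
$$

The derivative of each summand is at most

$$
-P(w)y_i^2+2wy_i(ay_i+u_i)=-by_i^2+\frac{u_i^2}b-\frac{(bwy_i-u_i)^2}b.
$$

This proves (5.3). With all $y_i$ evaluated at $t_{k+1}$,

$$
E(t_{k+1})\ge\sum_iw\big((l_i-1)\Delta\big)y_i^2
\ge\sum_{l=1}^mw\big((l-1)\Delta\big)\sum_{i\in B_l^{k+1}}y_i^2\ge E(t_{k+1}^+).
$$

The first inequality uses $t_{k+1}-t_k\le\Delta$. The second is the rearrangement inequality, since it pairs the largest errors with the smallest weights. For the third, the blocks with $l\ge2$ keep their values and weights, while the corrected block satisfies $\rho^2w(m\Delta)=\rho^2/\eta\le w(0)$. $\square$

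**Lemma 5.2** (Reflected profile). *Let $a\ge0$, $b>0$, and $\mathcal T=\mathcal T(a,b,\rho)$. There is a nonnegative nondecreasing function $x$ on $[0,\mathcal T]$ with*

$$
\dot x(s)=ax(s)+bx(\mathcal T-s),\qquad x(0)=\rho,\qquad x(\mathcal T)=1. \tag{5.4}
$$

*Proof.* Solve $\dot x=ax+bv$ and $\dot v=-av-bx$ with $(x,v)(0)=(\rho,1)$. The ratio $w=x/v$ satisfies $\dot w=P(w)$. Since $\dot v=-(a+bw)v$, the function $v$ stays positive while $w\le1$. By (5.2), $w$ reaches $1$ at time $\mathcal T/2$.

The pair $(v(\mathcal T-s),x(\mathcal T-s))$ solves the same linear system and agrees with $(x,v)$ at $\mathcal T/2$. Hence $v(s)=x(\mathcal T-s)$. This gives (5.4) and $x\ge0$ on $[0,\mathcal T]$. Since $a\ge0$, it follows that $\dot x\ge0$. $\square$

The *$L^2$ gain* of (5.1) is the infimum of all $g>0$ for which some constant $C$ gives

$$
\int_0^t\|y\|^2\le C\|y(0)\|^2+g^2\int_0^t\|u\|^2
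$$

for every solution and every $t\ge0$.

**Theorem 5.1** (Exact $L^2$ gain). *Let $N=mp$, $a\ge0$, and $\rho e^{am\Delta}<1$. The $L^2$ gain equals $1/b_*$, where $b_*$ is the unique solution of $\mathcal T(a,b_*,\rho)=m\Delta$. For $a=0$, it equals*

$$
\frac{N\Delta/p}{\pi/2-2\arctan\rho}.
$$

*Proof.* As $b$ increases from $0$ to $\infty$, $\mathcal T$ decreases continuously and strictly from $\ln(1/\rho)/a$ to $0$. The first value is infinite if $a=0$ or $\rho=0$. Hence $b_*$ exists and is unique. Integrating (5.3) for each $b<b_*$ shows that the gain is at most $1/b_*$.

For the converse, take $x$ from Lemma 5.2 with $b=b_*$, and let $t_k=k\Delta$. At time $t_k+s$, give the $p$ components of block $l$ the values

$$
y_i=x\big((m-l)\Delta+s\big),\qquad u_i=b_*\,x(l\Delta-s).
$$

These satisfy (5.1) with equality. At the next event, block $1$ is largest and is corrected from $1$ to $\rho$. It becomes block $m$, and every other block moves up one place. The solution is therefore periodic. On each interval, $\int\|u\|^2=b_*^2\int\|y\|^2>0$, so the gain is at least $1/b_*$. $\square$

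### 5.2. Balanced networks

Call an admissible network *balanced* if $A(t)=[a_{ij}(t)]$ is doubly stochastic, the delays are constant, and either $A$ is constant or all delays are equal. Put $V_s=\sum_i\|r_i\|^2$.

**Theorem 5.2** (Balanced threshold). *Let $L>0$, $m=\lceil N/p\rceil$, and $\mathcal T=\mathcal T(L-\alpha,\alpha,\rho)$.*

*(i) If $m\Delta<\mathcal T$, there are $C,\lambda>0$ such that every balanced network satisfies*

$$
V_s(t)\le C\Big(e^{-2\lambda t}\sup_{[-\bar\tau,0]}V_s+Nd^2\Big).
$$

*(ii) If $N=mp$, $L\ge\alpha$, and $(m-1)\Delta\ge\mathcal T$, some delay-free network with symmetric switching weights fails to synchronize. For $\rho=0$, this holds for every causal rule that selects at most $p$ replicas at the times $k\Delta$.*

*In particular, for $N=mp$, $m\ge2$, and $L\ge\alpha$, the critical interval of the balanced class lies in $[\mathcal T/m,\ \mathcal T/(m-1)]$.*

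*Proof.* (i) By continuity, choose $\lambda>0$ and $b>\alpha e^{\lambda\bar\tau}$ with $m\Delta<\mathcal T(a+\lambda,b,\rho)$. The vector $\tilde y=e^{\lambda t}y$ has the same ranking as $y$. It satisfies (5.1) with drift $a+\lambda$ and input

$$
\tilde u_i=\alpha e^{\lambda\bar\tau}\sum_ja_{ij}\tilde y_j(t-\tau_{ij})+de^{\lambda t}.
$$

The inequalities of Young and Jensen give

$$
\tilde u_i^2\le b^2\sum_ja_{ij}\tilde y_j(t-\tau_{ij})^2+C_1d^2e^{2\lambda t}.
$$

If $A$ is constant, integrate each term and then sum over $i$. If the delays are equal, sum first. In both cases the unit column sums yield

$$
\int_0^t\|\tilde u\|^2\le b^2\int_{-\bar\tau}^t\|\tilde y\|^2+C_2Nd^2e^{2\lambda t}.
$$

Integrating (5.3) now gives

$$
\eta\|\tilde y(t)\|^2\le\eta^{-1}\|y(0)\|^2+b\int_{-\bar\tau}^0\|y\|^2+b^{-1}C_2Nd^2e^{2\lambda t},
$$

which proves (i).

(ii) Take $x$ from Lemma 5.2 with $b=\alpha$, and extend it by $1$ beyond $\mathcal T$. For $0\le s\le\Delta$, let $X(s)$ consist of $m$ blocks of size $p$ with values $X_l(s)=x((m-l)\Delta+s)$. Then $X(\Delta)$ is sorted and $\mathcal SX(\Delta)=X(0)$.

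If $(m-l)\Delta+s<\mathcal T$, then

$$
\mathcal T-(m-l)\Delta-s\le(l-1)\Delta+s.
$$

Hence (5.4) and the monotonicity of $x$ give

$$
\dot X_l\le aX_l+\alpha X_{m+1-l}. \tag{5.5}
$$

Where $x$ is constant, (5.5) holds because $a\ge0$.

Use the test system with $d=0$, $t_k=k\Delta$, and $y(0)=X(\Delta)$. If $y(t_k)\succeq X(\Delta)$, Lemma 2.1(ii) provides a labeling with $y(t_k^+)\ge X(0)$. On the next interval, pair the $j$th member of block $l$ with the $j$th member of block $m+1-l$. The resulting $A$ is a symmetric permutation matrix.

The system $\dot y=(aI+\alpha A)y$ preserves order, so (5.5) gives $y(t_{k+1})\ge X(\Delta)$. Thus $\max_iy_i(t_k)\ge1$ for all $k$. For $\rho=0$, Lemma 2.1(ii) applies to every selection. $\square$

### 5.3. Try-once-discard scheduling

Consider a networked control system with a continuous state $\chi$ and a transmission error $e=(e_1,\dots,e_N)$, where $N\ge2$. At events satisfying Assumption 2.1(c), a block $e_i$ of largest norm is reset to zero.

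**Corollary 5.1** (Transmission interval). *Let $L_e\ge0$ and $\gamma_e,c_1,c_2,c_3>0$. Suppose that a function $V$ with $c_1\|\chi\|^2\le V(\chi)\le c_2\|\chi\|^2$ is absolutely continuous along solutions. Suppose also that, for some signal $\zeta\ge0$, almost everywhere between events,*

$$
\|\dot e\|\le L_e\|e\|+\zeta,\qquad
\dot V\le-c_3(\|\chi\|^2+\|e\|^2)-\zeta^2+\gamma_e^2\|e\|^2.
$$

*Then the origin is globally exponentially stable whenever*

$$
\Delta<\frac{\pi}{2N(L_e+\gamma_e)}. \tag{5.6}
$$

*Proof.* Apply Lemma 5.1 with $y_i=\|e_i\|$, $u_i=\|\dot e_i\|$, $a=\rho=0$, $p=1$, and $b=L_e+\gamma_e$. Here $\mathcal T=\pi/(2b)$. The Cauchy–Schwarz inequality gives

$$
\|u\|^2\le b\big(L_e\|e\|^2+\zeta^2/\gamma_e\big),
$$

so $\dot E\le-\gamma_e\|e\|^2+\zeta^2/\gamma_e$. The function $V+\gamma_eE$ is comparable to $\|\chi\|^2+\|e\|^2$ and does not increase at events. Between events, its derivative is at most $-c_3(\|\chi\|^2+\|e\|^2)$. $\square$

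**Remark 5.1** (Relation to the standard bound). For the same constants, the interval guaranteed in [2] is

$$
\mathcal T\big(L_e,\gamma_e,\sqrt{1-1/N}\big)\le\frac{\ln\big(N/(N-1)\big)}{2(L_e+\gamma_e)}.
$$

The inequality uses $P(w)\ge2(L_e+\gamma_e)w$ and is asymptotically an equality as $N\to\infty$. The interval (5.6) is therefore larger by a factor of at least $\pi/(2\ln2)>2.26$, and the factor tends to $\pi$. The comparison requires the bound on $\|\dot e\|$, whereas [2] assumes only its consequence for the derivative of $\|e\|$.

The constant $\pi/2$ in (5.6) cannot be increased uniformly. Theorem 5.2(ii), with $L=\alpha=L_e>0$, gives a time-varying system with $\zeta=0$ that fails at $\Delta=\pi/(2(N-1)L_e)$ under any selection rule. With a decoupled stable state $\chi$, this system admits arbitrarily small $\gamma_e$.

## 6. Numerical comparison and limitations

This section evaluates the formulas at the nominal network parameters of [14], namely $\alpha=0.3$, $\rho=0.35$, $\Delta=0.25$, and $p/N=2/5$. No simulation is involved.

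For unweighted ranking and unit row sums, [14, Theorem 5.2] requires

$$
2L_F-\alpha(2-\vartheta)+\frac{\alpha N}{q\vartheta}+\frac{\ln q}{\Delta}<0
$$

for some $\vartheta\in(0,2)$. Here $q=0.649$, and $L_F$ is a two-sided Lipschitz constant. In our criterion, $\alpha\Gamma_0\approx0.988$ at $L=1.40$ and $\alpha\Gamma_0\approx1.006$ at $L=1.41$. Table 1 compares the two.

**Table 1.** Lipschitz constants certified for every delay bound.

| $(N,p)$ | Criterion of [14] | Exact critical value of $L$ |
|---|---|---|
| $(5,2)$ | requires $L_F<0.287$ | between $1.40$ and $1.41$ |
| $(10,4)$ | fails for all $L_F\ge0$ | between $1.40$ and $1.41$ |

The jumps in Proposition 3.1 can be large. For $L=\alpha$, formula (3.10) gives $\Gamma_0=2\Delta/(1-\rho)$ at $\theta=1/2$. For every $\theta<1/2$, it gives $\Gamma_0\ge2\Delta/(1-\rho)+\Delta$. With $\rho=0.35$ and $p=500$, increasing $N$ from $1000$ to $1001$ thus shortens $\Delta^*$ by more than 24%.

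The extremal fields are linear and are not claimed to be residual-cancellation fields of conic programs. We have not computed $L$ for the grasping experiments in [14], so Table 1 does not certify them. On a particular fixed graph with short delays, $\Theta<1$ is proved only to be sufficient.

## 7. Conclusions

For one-sided Lipschitz networks with row-stochastic switching weights and bounded delays, the worst case of Top-$p$ correction is a stationary profile of sorted errors. It gives the exact synchronization threshold and ultimate error, both independent of the network size at a fixed coverage ratio. When the delay bound is unrestricted, other selection rules on the same periodic schedule cannot improve them. For $p\mid N$, triggers with the same event rate cannot do so either. A rank-weighted energy gives the exact $L^2$ gain for $p\mid N$ and nonnegative drift, and it yields a longer admissible interval for try-once-discard scheduling.

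Three questions remain open: the exact $L^2$ gain when $p\nmid N$, the benefit of nonperiodic timing in that case, and the optimality of partial Top-$p$ correction under a prescribed short delay bound.
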